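# Relative Error Criteria Can Make Saddle Points Attract Federated ADMM, and Random Relative Errors Escape Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated ADMM with a relative error criterion is known to converge to a stationary point under the Kurdyka-Łojasiewicz (KL) assumption. Since first-order methods usually avoid strict saddles, one expects this point to be a local minimizer. We show that the criterion itself can prevent this. Suppose each client runs gradient descent and stops as soon as the criterion holds. For every small tolerance, there is an open set of smooth problems on which an open set of initial states converges linearly to a nondegenerate saddle. The stopping test acts as a feedback controller that cancels the instability. We then show that random relative errors have the opposite effect. They preserve convergence of the whole sequence at the KL rate, and they almost surely exclude regular strict saddles, also with a nonsmooth regularizer. In the smooth case, with high probability, all but $O(\varepsilon^{-2}\log^2(npT))$ of the first $T$ server iterates are $\varepsilon$-second-order stationary, where $n$ is the dimension and $p$ the number of clients. This holds for all $\varepsilon$ and $T$ in a single run, with no bound on heterogeneity.

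## 1. Introduction

In federated learning, $p\ge2$ clients and a server jointly solve

$$\min_{x\in\mathbb R^n}\ \Phi(x):=f(x)+g(x),\qquad f:=\frac1p\sum_{i=1}^pf_i. \tag{1}$$

Here $f_i$ is the smooth, possibly nonconvex loss of client $i$, and $g$ is proper, closed and convex. Splitting methods are attractive for (1) because their guarantees need no similarity between the clients. In each round, every client solves a proximal subproblem approximately, so it needs a rule for when to stop.

Relative error criteria, which go back to Rockafellar (1976), compare the local error with the length of a recent step. They were used in federated learning by Tran-Dinh et al. (2021). Our starting point is the method FIAME of Anonymous (n.d.), whose mixed criterion uses the shorter of the client's current and previous steps. That paper argues that such a criterion retains both the complexity of exact ADMM and the convergence of the whole sequence. More recently, Dai et al. (2026) proposed a criterion relative to the distance from the server model.

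These results show that limit points are stationary. For training, one wants to know whether the limit is a minimizer. Smooth iterations typically avoid strict saddles from almost every initial point, by the stable manifold theorem (Lee et al., 2019). A stopping test, however, makes the iteration discontinuous. Does a relative error criterion preserve saddle avoidance, at least when the tolerance is small and the problem is generic?

### 1.1. Our Contributions

The answer is no, both for the criterion of FIAME and for that of Dai et al. (Theorem 4.3). The local solver is ordinary gradient descent, the penalty can be arbitrarily large, and the tolerance can be arbitrarily small. The failure persists under small perturbations of the losses, learning rates, tolerance and initial state. It occurs in every dimension $n\ge2$. Moreover, one fixed problem in the plane defeats all sufficiently small tolerances (Corollary 5.1). To our knowledge, this is the first proof that an inner stopping test can turn a saddle into an attractor.

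We then give a remedy. Each client adds noise proportional to the current consensus residual. The resulting method is still a descent method on every sample path, and it converges at the KL rate of $\Phi$. Almost surely its limit is not a regular strict saddle (Theorem 4.5). For $g=0$ we bound the total number of rounds that are not second-order stationary, for all accuracies at once (Theorem 4.6). The method uses no target accuracy, no Lipschitz constant of the Hessian and no search for negative curvature.

### 1.2. Related Work

**Saddle avoidance.** Almost sure avoidance is known for gradient and proximal methods (Lee et al., 2019; Davis & Drusvyatskiy, 2022), and for primal-dual and splitting methods (Hong et al., 2018; Liu & Yin, 2019). It also holds for step sizes scheduled in advance (Muşat & Boumal, 2026) and under weak conditions on stochastic noise (Qiu et al., 2026). Muşat & Boumal (2025) identify discontinuity as the obstacle for line searches, and modify the search so that it eventually stops switching.

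Known failures rely on other mechanisms, such as constraints (Nouiehed et al., 2018) or large multiplicative noise (Ziyin et al., 2022). The idea that finite-valued feedback can confine an unstable linear system is classical in control (Delchamps, 1990). We show that a standard stopping test supplies such feedback unintentionally.

**Escaping saddles.** Perturbed gradient descent finds an $\varepsilon$-second-order stationary point in $O(\varepsilon^{-2}\log^4(n/\varepsilon))$ steps, with noise tuned to $\varepsilon$ (Jin et al., 2017). We borrow their argument that the set of unsuccessful perturbations is thin. Federated guarantees appear in Vlaski et al. (2020) and Murata & Suzuki (2022). For a prescribed $\varepsilon$, acceleration with an explicit curvature search is faster than our bound (Zhang & Li, 2021). Dragomir et al. (2026) obtain convergence to local minimizers with a randomized trust-region method.

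*Table 1.* Guarantees for nonconvex problems. Tests (M) and (S) are defined in Section 3.

| Method | Error or noise | Sequential convergence | Strict saddles |
|---|---|---|---|
| ADMM with test (M) (FIAME) | relative | yes, under KL | can attract (Theorem 4.3) |
| ADMM with test (S) (Dai et al.) | relative | not shown there | can attract (Theorem 4.3) |
| Perturbed GD (Jin et al.) | tuned to $\varepsilon$ | not shown there | $\varepsilon^{-2}\log^4$, one $\varepsilon$ |
| Algorithm 2 | relative, random | yes, under KL | $\varepsilon^{-2}\log^2$, all $\varepsilon$ |

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm on $\mathbb R^n$. For $X=(x_1,\dots,x_p)$ we set $\bar x=\frac1p\sum_ix_i$ and $\|X\|_\infty=\max_i|x_i|$. We use the normalized inner product $\langle X,X'\rangle=\frac1p\sum_i\langle x_i,x_i'\rangle$ and its norm $\|\cdot\|$. Matrices carry the operator norm. Let $\Pi X=(\bar x,\dots,\bar x)$, and for $y\in\mathbb R^n$ let $Y=(y,\dots,y)$.

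Each $\nabla f_i$ is $L$-Lipschitz. The penalty satisfies $\beta\ge10L$, and $\eta=1/\beta$. We put $\mathcal P(S)=(\operatorname{Prox}_{\eta f_i}(s_i))_i$.

**Definition 2.1.** A point $x$ with $0\in\partial\Phi(x)$ is a *strict saddle* if
$$\liminf_{y\to x}\frac{\Phi(y)-\Phi(x)}{|y-x|^2}<0.$$
It is *regular* if $\operatorname{Prox}_{\eta g}$ has a Lipschitz Jacobian near $x-\eta\nabla f(x)$.

Regularity is automatic for $g=0$. For the $\ell_1$ norm it follows from strict complementarity.

**Definition 2.2.** Let $g=0$ and let each $\nabla^2f_i$ be $\rho$-Lipschitz, with $\rho>0$. A point $x$ is *$\varepsilon$-second-order stationary* if $|\nabla f(x)|\le\varepsilon$ and $\nabla^2f(x)\succeq-\sqrt{\rho\varepsilon}\,I$.

**Definition 2.3.** $\Phi$ has *KL exponent* $\vartheta$ if every $x\in\operatorname{dom}\partial\Phi$ admits a constant $C$ such that
$$(\Phi(y)-\Phi(x))^\vartheta\le C\,d(0,\partial\Phi(y))$$
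whenever $y$ is near $x$ and $\Phi(y)-\Phi(x)$ is positive and small.

## 3. Federated Inexact ADMM with Deterministic and Random Relative Errors

We use unit dual step and full participation. In round $t$, client $i$ approximately minimizes
$$\ell_i^t(x)=f_i(x)+\langle z_i^t,x-y^t\rangle+\tfrac\beta2|x-y^t|^2$$
and returns $x_i^{t+1}$. Then

$$z_i^{t+1}=z_i^t+\beta(x_i^{t+1}-y^t),\qquad y^{t+1}=\operatorname{Prox}_{\eta g}(\bar x^{t+1}+\eta\bar z^{t+1}). \tag{2}$$

The initial state is $(X^0,Z^0)$, and $y^0=\operatorname{Prox}_{\eta g}(\bar x^0+\eta\bar z^0)$. For a tolerance $\sigma>0$, consider the tests

$$|\nabla\ell_i^t(x)|\le\sigma\min\{|x-x_i^t|,\ |x_i^t-x_i^{t-1}|\}, \tag{M}$$

$$|\nabla\ell_i^t(x)|\le\sigma|x-y^t|. \tag{S}$$

Test (M) is the deterministic criterion of FIAME, with $\epsilon_i=\sigma^2$ and an auxiliary input $X^{-1}$. Test (S) is the criterion of Dai et al. (2026), up to the scaling of $\sigma$.

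> **Algorithm 1** (early stopping). Fix one of the two tests and learning rates $\alpha_i$. In round $t$:
> 1. Client $i$ iterates $x\leftarrow x-\alpha_i\nabla\ell_i^t(x)$, starting from $y^t$. It returns the first iterate that passes the test.
> 2. Apply (2).

The second method measures errors against the consensus residual $a_t:=\|Y^t-X^t\|$, which the server broadcasts with $y^t$.

> **Algorithm 2** (random relative errors). Choose a nonstationary $x^0\in\operatorname{dom}g$ and a number $N_0\ge10$. Set $x_i^0=x^0$, $z_i^0=-\nabla f_i(x^0)$ and $N_t=N_0+t$. In round $t$:
> 1. Client $i$ iterates $x\leftarrow x-\eta\nabla\ell_i^t(x)$, starting from $y^t$, until $|\nabla\ell_i^t(x)|\le\frac\beta2N_t^{-9}a_t$.
> 2. It returns $x_i^{t+1}=x+N_t^{-2}a_t\xi_i^{t+1}$, where $\xi_i^{t+1}$ is drawn independently and uniformly from $[-n^{-1/2},n^{-1/2}]^n$.
> 3. Apply (2).

Almost surely $a_t>0$ for all $t$, because $a_{t+1}=0$ requires $x_1^{t+1}=x_2^{t+1}$. On the exceptional null set, we let Step 1 return the exact minimizer.

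Both methods have the usual Douglas-Rachford form (see Themelis & Patrinos, 2020). Define
$$S^t=Y^t-\eta Z^t,\qquad S^{-1}=X^0-\eta Z^0,\qquad E^t=X^t-\mathcal P(S^{t-1}).$$
Let $\mathcal R(V)$ be the vector with blocks $2\operatorname{Prox}_{\eta g}(\bar v)-v_i$.

**Proposition 3.1.** *The minimizer of $\ell_i^t$ is $\operatorname{Prox}_{\eta f_i}(s_i^t)$. For $t\ge-1$,*

$$S^{t+1}=S^t+Y^{t+1}-X^{t+1}=\tfrac12\big(S^t+\mathcal R(2X^{t+1}-S^t)\big). \tag{3}$$

The next proposition collects the first-order properties of Algorithm 2. Put $m_t=\|S^t-S^{t-1}\|_\infty$ and $a_{-1}=m_{-1}=0$. By (3), $a_t\le m_t\le\sqrt p\,a_t$.

**Proposition 3.2.** *Suppose $\Delta:=\Phi(x^0)-\inf\Phi<\infty$. On every sample path of Algorithm 2, there are numbers $\Psi_t$ with $\Psi_0\le\Phi(x^0)$ such that:*

1. $\Psi_{t+1}\le\Psi_t-\frac\beta{10}(a_t^2+a_{t+1}^2)$ *and* $0\le\Psi_t-\Phi(y^t)\le\beta(a_t^2+a_{t-1}^2)$.
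2. $d(0,\partial\Phi(y^t))\le2\beta(a_t+a_{t-1})$.
3. $\|Y^t-\mathcal P(S^t)\|_\infty\le m_t/9+a_{t-1}/10$ *and* $|y^{t+1}-y^t|\le a_{t+1}+a_t+a_{t-1}$.
4. $\sum_ta_t^2\le10\eta\Delta$ *and* $\sum_tm_t^2\le120\eta\Delta$.

Both propositions are proved in Appendix A.

## 4. Convergence Analysis of Algorithms 1 and 2

### 4.1. Convergence to Saddles in the Deterministic Case

In this subsection $g=0$. The symmetric matrices $H_i$ stand for the client Hessians at a stationary point, and $H=\frac1p\sum_iH_i$.

**Assumption 4.1.**

(i) $H$ has eigenvalues $\lambda_1<0<\lambda_2<\dots<\lambda_n$, with orthonormal eigenvectors $u_1,\dots,u_n$.

(ii) The smallest eigenvalue $h_i$ of each $H_i$ is simple and nonzero. It has a unit eigenvector $v_i$ with $\langle v_i,u_2\rangle>0$.

(iii) $h_1>0$, and
$$\frac{|\lambda_1|\,c_1}{\lambda_2+|\lambda_1|}>20\sum_{m\ge3}\frac{\lambda_m|c_m|}{\lambda_m-\lambda_2}.$$
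Here, with $B=I$ for test (M) and $B=H_1$ for test (S),
$$c_m=\langle\nu,u_m\rangle\langle v_1,u_m\rangle,\qquad\nu=\frac{v_1}{\langle v_1,u_2\rangle}-\frac{B^2u_2}{|Bu_2|^2}.$$

These conditions are open. For test (M), condition (iii) says that one client is locally convex and that its flattest direction lies near the plane of $u_1$ and $u_2$. For either test, $c_2=0$ and

$$\sum_mc_m=\langle\nu,v_1\rangle=\frac1{\langle v_1,u_2\rangle}\Big(1-\frac{\langle v_1,Bu_2\rangle^2}{|Bu_2|^2}\Big), \tag{4}$$

which is positive unless $v_1=u_2$. Thus for $n=2$, Assumption 4.1 holds at every generic saddle at which some client has a positive definite Hessian.

**Definition 4.2.** Fix $\beta$ and a test. A tuple $((H_i)_i,(\alpha_i)_i,\sigma)$ is *trapping* if the following holds. Take any $C^2$ problem with a stationary point $x^*$ at which $\nabla^2f_i(x^*)=H_i$, and any auxiliary inputs $x_i^{-1}\ne x^*$. Then there is a nonempty open set of states $(X^0,Z^0)$ from which the iterates $y^t$ and $x_i^t$ of Algorithm 1 converge linearly to $x^*$.

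**Theorem 4.3.** *Let Assumption 4.1 hold, let $\beta$ be sufficiently large, and let $0<\alpha<1/(\beta+\max_i\|H_i\|)$. For every sufficiently small $\sigma>0$ there is $\theta\in\mathbb R^p$ such that*
$$\big((H_i+\theta_iI)_i,\ (\alpha,\dots,\alpha),\ \sigma\big)$$
*is an interior point of the set of trapping tuples. Moreover, $\theta\to0$ as $\sigma\to0$.*

*The same statement holds for the tuple $((H_i)_i,(\alpha+\theta_i)_i,\sigma)$.*

The proof is in Appendix B. A nondegenerate saddle persists under $C^2$-small perturbations, so the first statement gives an open set of problems with a common learning rate and tolerance. The second leaves the problem unchanged and moves the learning rates slightly. In both cases, any initialization with a positive density converges to the saddle with positive probability.

*Remark 4.4.* Along the trajectories in the proof, client 1 takes either $k_1$ or $k_1+1$ local steps, and every other client takes a constant number. Each of the two resulting maps is unstable at the saddle. For quadratic losses, each alone converges to it only from a proper subspace. The attraction comes entirely from the test. When the iterate drifts along the unstable direction, client 1 passes the test one step earlier, and its extra error pushes the iterate back.

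### 4.2. Escape from Saddles in the Randomized Case

Assume now that each $\nabla^2f_i$ is $\rho$-Lipschitz, that $\Delta<\infty$, and that $N_0\ge C_0np$ for a sufficiently large absolute constant $C_0$. The proofs are in Appendix C.

**Theorem 4.5.** *Let $\Phi$ have KL exponent $\vartheta\in[\frac12,1)$. On every sample path of Algorithm 2 on which $\{y^t\}$ is bounded, the sequence has finite length and converges to a stationary point $y^*$. The convergence is linear if $\vartheta=\frac12$. Otherwise*
$$|y^t-y^*|=O\big(t^{-(1-\vartheta)/(2\vartheta-1)}\big).$$
*The probability of converging to a regular strict saddle is zero.*

Boundedness is automatic when $\Phi$ is coercive, since $\Phi(y^t)\le\Phi(x^0)$.

**Theorem 4.6.** *Let $g=0$. There is an absolute constant $C$ such that the following holds with probability at least $1-3/N_0$. Simultaneously for all $\varepsilon>0$ and all $T$, the number of rounds $t\le T$ for which $y^t$ is not $\varepsilon$-second-order stationary is at most*

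$$C\frac{\beta\Delta}{\varepsilon^2}\log^2N_T+C\frac{\beta}{\sqrt{\rho\varepsilon}}\,\log N_T\,\log\Big(2+\frac{\beta^2}{\rho|\nabla f(x^0)|}\Big).$$

*In every round $t$, each client takes at most $C\log N_t$ gradient steps.*

Theorem 4.6 needs no KL assumption, and one may take $\beta=10L$.

## 5. An Explicit Example

Let $n=p=2$, and write $x=(u,w)$. Consider
$$f_1=-\cos u-\cos w-\cos(u+w),\qquad f_2=-\cos u+3\cos w+\cos(u+w).$$
Then $f=\cos w-\cos u$. At each saddle $(2\pi j,0)$,
$$H_1=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad H_2=\begin{pmatrix}0&-1\\-1&-4\end{pmatrix},\qquad H=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$
Here $h_1=1$ and $h_2=-2-\sqrt5$, and neither $v_i$ lies on a coordinate axis. By (4), Assumption 4.1 holds for both tests.

For more clients, take $H_i=(pH-H_1)/(p-1)$ for $i\ge2$. For higher dimensions, append the block $\operatorname{diag}(4,5,\dots,n+1)$ to every $H_i$, which gives $c_m=0$ for $m\ge3$. So Theorem 4.3 applies for all $n,p\ge2$.

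Tightening the tolerance does not remove the failure.

**Corollary 5.1.** *Fix a test, a sufficiently large $\beta$, and a common learning rate $0<\alpha<1/(\beta+5)$. There are bounded $C^\infty$ losses $\tilde f_1,\tilde f_2$ on $\mathbb R^2$, arbitrarily $C^2$-close to $f_1,f_2$, with the following properties. All stationary points of their average are nondegenerate, and all its local minima are global. Yet for every sufficiently small $\sigma>0$, Algorithm 1 converges to a strict saddle from a nonempty open set of initial states.*

## 6. Conclusion

Relative error criteria preserve the first-order theory of federated ADMM, but they can destroy saddle avoidance on an open set of problems. Random relative errors restore it, with a bound valid at all accuracies, and they keep sequential convergence.

Our negative result has limits. The open sets that we construct are narrow when $\sigma$ is small, and we do not estimate how often they occur in applications. They are open in the full primal-dual space, and we make no claim about the special initialization $Z^0=0$. Saddles with several unstable directions are not covered.

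## References

Anonymous. Federated inexact alternating direction method of multipliers with mixed error criteria for federated learning. Manuscript submitted to ICML, n.d.

Attouch, H. and Bolte, J. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 116:5–16, 2009.

Bolte, J., Sabach, S., and Teboulle, M. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 146:459–494, 2014.

Dai, S., Pan, J., and Yan, M. Relative-error composite federated optimization with one server-side proximal step per round. arXiv:2611.04448, 2026.

Davis, D. and Drusvyatskiy, D. Proximal methods avoid active strict saddles of weakly convex functions. *Found. Comput. Math.*, 2022.

Delchamps, D. F. Stabilizing a linear system with quantized state feedback. *IEEE Trans. Automat. Control*, 35:916–924, 1990.

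Dragomir, R.-A., Jiang, X., Sun, B., and Boumal, N. A practical randomized trust-region method to escape saddle points in high dimension. arXiv:2603.15494, 2026.

Hong, M., Razaviyayn, M., and Lee, J. D. Gradient primal-dual algorithm converges to second-order stationary solution for nonconvex distributed optimization over networks. *ICML*, 2018.

Jin, C., Ge, R., Netrapalli, P., Kakade, S. M., and Jordan, M. I. How to escape saddle points efficiently. *ICML*, 2017.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176:311–337, 2019.

Liu, Y. and Yin, W. An envelope for Davis-Yin splitting and strict saddle-point avoidance. *J. Optim. Theory Appl.*, 2019.

Murata, T. and Suzuki, T. Escaping saddle points with bias-variance reduced local perturbed SGD for communication efficient nonconvex distributed learning. *NeurIPS*, 2022.

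Muşat, A.-A. and Boumal, N. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.

Muşat, A.-A. and Boumal, N. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

Nouiehed, M., Lee, J. D., and Razaviyayn, M. Convergence to second-order stationarity for constrained non-convex optimization. Preprint, 2018.

Qiu, J., Ma, B., Milzarek, A., and Zhang, J. Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov-Perron framework. arXiv:2608.03001, 2026.

Rockafellar, R. T. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14:877–898, 1976.

Themelis, A. and Patrinos, P. Douglas-Rachford splitting and ADMM for nonconvex optimization: Tight convergence results. *SIAM J. Optim.*, 30:149–181, 2020.

Tran-Dinh, Q., Pham, N. H., Phan, D. T., and Nguyen, L. M. FedDR: Randomized Douglas-Rachford splitting algorithms for nonconvex federated composite optimization. *NeurIPS*, 2021.

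Vlaski, S., Rizk, E., and Sayed, A. H. Second-order guarantees in federated learning. arXiv:2012.01474, 2020.

Zhang, C. and Li, T. Escape saddle points by a simple gradient-descent based algorithm. *NeurIPS*, 2021.

Ziyin, L., Li, B., Simon, J. B., and Ueda, M. SGD can converge to local maxima. *ICLR*, 2022.

## A. Proofs of Results in Section 3

### A.1. Proof of Proposition 3.1

Up to a constant, $\ell_i^t(x)=f_i(x)+\frac\beta2|x-s_i^t|^2$. By (2), or by definition when $t=-1$, we have $\eta Z^{t+1}=X^{t+1}-S^t$. Hence $y^{t+1}=\operatorname{Prox}_{\eta g}(2\bar x^{t+1}-\bar s^t)$ and $S^{t+1}=Y^{t+1}-X^{t+1}+S^t$. These give (3). ∎

### A.2. Proof of Proposition 3.2

The function $\ell_i^t$ is $0.9\beta$-strongly convex, so Step 1 ends within $N_t^{-9}a_t$ of its minimizer. Therefore

$$E^0=0,\qquad\|E^{t+1}\|_\infty\le a_t/10. \tag{5}$$

We adapt the envelope argument of Themelis & Patrinos (2020). Let $F(X)=\frac1p\sum_if_i(x_i)$. For $X=\mathcal P(S)$ we have $\nabla F(X)=\beta(S-X)$. Define

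$$\begin{aligned}\mathcal L(S,y)&=F(X)+\langle\nabla F(X),Y-X\rangle+\tfrac\beta2\|Y-X\|^2+g(y)\\&=F(X)-\tfrac\beta2\|S-X\|^2+\tfrac\beta2\|Y-(2X-S)\|^2+g(y).\end{aligned}\tag{6}$$

Fix $t\ge-1$ and write $E=E^{t+1}$. The point $y^{t+1}$ minimizes the $\beta$-strongly convex function $\mathcal L(S^t,y)-2\beta\langle E,Y\rangle$. Hence, for all $y$,
$$\mathcal L(S^t,y^{t+1})\le\mathcal L(S^t,y)+2\beta\|E\|^2.$$

Write $S^{t+1}-S^t=D+G^{t+1}$, where $D=\mathcal P(S^{t+1})-\mathcal P(S^t)$. Then $G^{t+1}$ is $\eta$ times the corresponding difference of gradients. Blockwise,
$$|G_i^{t+1}|\le|D_i|/10,\qquad|G_i^{t+1}|\le|s_i^{t+1}-s_i^t|/9.$$
By (3), $Y^{t+1}-\mathcal P(S^t)=D+G^{t+1}+E$. Expanding the first line of (6) and using $L$-smoothness gives

$$\begin{aligned}\eta\big[\mathcal L(S^{t+1},y^{t+1})-\mathcal L(S^t,y^{t+1})\big]&\le0.55\|D\|^2-\langle D+G^{t+1}+E,\ D-G^{t+1}\rangle\\&\le-0.44\|D\|^2+1.1\|E\|\|D\|\\&\le-0.4\|D\|^2+8\|E\|^2.\end{aligned}$$

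Since $\|D\|\ge a_{t+1}/1.1$, for all $y$ we obtain
$$\mathcal L(S^{t+1},y^{t+1})\le\mathcal L(S^t,y)-0.3\beta a_{t+1}^2+0.1\beta a_t^2.$$
Set $\Psi_t=\mathcal L(S^t,y^t)+0.2\beta a_t^2$. The choice $y=y^t$ gives the decrease in item 1. The choice $t=-1$, $y=x^0$ gives $\Psi_0\le\Phi(x^0)$.

Next, $Y^t-\mathcal P(S^t)=G^t+E^t$. This gives the first bound in item 3. It also completes item 1, because $L$-smoothness yields
$$0\le\mathcal L(S^t,y^t)-\Phi(y^t)\le0.55\beta\|G^t+E^t\|^2.$$

By the optimality condition for $y^t$, the average of the blocks of
$$\nabla F(Y^t)-\nabla F(\mathcal P(S^{t-1}))+\beta(X^t-Y^t+E^t)$$
belongs to $\partial\Phi(y^t)$. Its norm is at most $1.1\beta(a_t+\|E^t\|)$, which proves item 2.

Finally,
$$S^{t+1}-S^t=(Y^{t+1}-Y^t)+G^t+E^t-E^{t+1}.$$
With (5), this gives $|y^{t+1}-y^t|\le a_{t+1}+a_t/4+a_{t-1}/10$, which completes item 3. Taking block norms then gives
$$m_{t+1}\le m_t/9+a_{t+1}+a_t+a_{t-1}.$$
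Since $m_0=a_0$, Minkowski's inequality yields $\sum m_t^2\le(27/8)^2\sum a_t^2$. Summing item 1 proves item 4. ∎

## B. Proofs of Results in Sections 4.1 and 5

### B.1. The response to one early stop

Let $s_i^*=x^*+\eta\nabla f_i(x^*)$. We use the state
$$\omega=(S,S')=(S^t-S^*,\ S^{t-1}-S^*),$$
which is an invertible affine function of $(X^t,Z^t)$. Define
$$P=\operatorname{diag}\big((I+\eta H_i)^{-1}\big),\quad Q=2P-I,\quad J=2\Pi-I,\quad M=\tfrac12(I+JQ).$$

By (3), the linearized exact iteration is $\mathcal M(S,S')=(MS,S)$, and a local error $E$ adds $(JE,0)$ to the new state. The following quantities are linear in $\omega$:

- The last step is $q=S-S'$.
- The last local error is $E=J(S-MS')$.
- The initial error $Y^t-\mathcal P(S^t)$ of the local solvers linearizes to $D=E+(I-P)q$.
- The exact local step $\mathcal P(S^t)-X^t$ linearizes to $Pq-E$.

Put $W=Pq-E$ for test (M) and $W=D$ for test (S).

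**The spectrum.** The matrix $M$ is self-adjoint for the inner product $\langle\cdot,Q\,\cdot\rangle$. As $\eta\to0$,
$$M=\Pi-\eta J\operatorname{diag}(H_i)+O(\eta^2).$$
So $M$ has a $Q$-orthonormal eigenbasis, with $n(p-1)$ eigenvalues of size $O(\eta)$ and $n$ eigenvalues $1+O(\eta)$.

Let $(\mu',b)$ be an eigenpair of the second kind. Applying $I-\Pi$ and $\Pi$ to $Mb=\mu'b$ gives
$$b=\Pi b+O(\eta),\qquad H\bar b=\frac{1-\mu'}{\eta}\,\bar b+O(\eta).$$
We can therefore label these eigenpairs $(\mu_m,b^m)$ so that

$$\mu_m=1-\eta\lambda_m+o(\eta),\qquad b^m\to(u_m,\dots,u_m). \tag{7}$$

Write $\mu=\mu_2$ and $\Lambda=\mu_1/\mu$. For small $\eta$, the eigenvalues $\mu_1>1>\mu$ of $\mathcal M$ are simple, and all others have modulus less than $\mu$. Let $\pi_u$ be the spectral projection for $\mu_1$, and let $\pi_s$ be the one for all eigenvalues other than $\mu_1$ and $\mu$.

The vector $a=(\mu b^2,b^2)/(\mu-1)$ satisfies $\mathcal Ma=\mu a$, $q(a)=b^2$ and $E(a)=0$. Moreover,

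$$\langle v_i,D_i(a)\rangle=\frac{\eta h_i}{1+\eta h_i}\langle v_i,b_i^2\rangle\ne0, \tag{8}$$

and this number is positive for $i=1$. Hence
$$T_i(\omega)=\frac{(\beta+h_i)\,|\langle v_i,D_i(\omega)\rangle|}{|W_i(\omega)|}$$
is smooth and positive near $a$. Let $\psi$ be the differential of $\log T_1$ at $a$. By homogeneity, $\psi(a)=0$.

An early stop by client 1 will displace the state along $j=(JV,0)$, where $V=(v_1,0,\dots,0)$. Its effect on that client's later tests is described by
$$G=\frac{\psi(\pi_uj)}{\mu(\Lambda-1)},\qquad F_s=\mu^{-s}\psi(\mathcal M^{s-1}\pi_sj)\quad(s\ge1).$$
In this display the subscript of $\pi_s$ is only the name of the projection.

**Lemma B.1.** *For all sufficiently large $\beta$,*
$$1<\Lambda\le1.01,\qquad G>0,\qquad F_1,F_2>0,\qquad\sum_{s\ge3}|F_s|\le G/20.$$

*Proof.* The first claim follows from (7). Explicitly,
$$\psi(\omega)=\frac{\langle v_1,D_1(\omega)\rangle}{\langle v_1,D_1(a)\rangle}-\frac{\langle W_1(a),W_1(\omega)\rangle}{|W_1(a)|^2}.$$
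On states with $E=0$, this equals $\langle\nu_\eta,q_1\rangle$, where
$$\nu_\eta=\frac{v_1}{\langle v_1,b_1^2\rangle}-\frac{B_\eta^2b_1^2}{|B_\eta b_1^2|^2}.$$
Here $B_\eta=P_1$ for (M) and $B_\eta=(I-P_1)/\eta$ for (S). Thus $\nu_\eta\to\nu$, and $\langle\nu_\eta,b_1^2\rangle=0$ exactly.

For $s\ge2$, the state $\mathcal M^{s-1}j$ has $E=0$ and $q=(M-I)M^{s-2}JV$. Summing over the eigenpairs $(\mu_b,b)$ of $M$,

$$\mu^{-s}\psi(\mathcal M^{s-1}j)=\sum_b\mu^{-s}(\mu_b-1)\mu_b^{s-2}\,\langle JV,Qb\rangle\langle\nu_\eta,b_1\rangle. \tag{9}$$

For $b=b^m$, the product of the two inner products tends to $c_m/p$.

The term $b^1$ in (9) equals $G(\Lambda-1)\Lambda^{s-1}$. By (7),
$$G\to\frac{|\lambda_1|c_1}{p(\lambda_2+|\lambda_1|)}>0.$$
The term $b^2$ vanishes. The eigenvalues of size $O(\eta)$ contribute $O(\eta)$ in total to $\sum_{s\ge3}|F_s|$. Summing the remaining geometric series gives
$$\sum_{s\ge3}|F_s|\le\sum_{m\ge3}\frac{\lambda_m|c_m|}{p(\lambda_m-\lambda_2)}+o(1).$$
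Assumption 4.1(iii) now gives the last claim.

For $s=1,2$, the unstable contribution $G(\Lambda-1)\Lambda^{s-1}$ is $O(\eta)$. Also $c_1>0$ implies $v_1\ne u_2$, so $\langle\nu,v_1\rangle>0$ by (4). Since $(M-I)J\to I-\Pi$,
$$F_2\to(1-1/p)\langle\nu,v_1\rangle>0.$$
Finally, $D_1(j)=v_1+O(\eta)$ and $D_1(a)=\eta(H_1u_2+o(1))$. Thus $\eta F_1$ tends to $1/(h_1\langle v_1,u_2\rangle)$ for (M), and to $\langle\nu,v_1\rangle/h_1$ for (S). Both limits are positive. ∎

### B.2. Proof of Theorem 4.3

Fix $\beta$ as in Lemma B.1. We treat the two families of tuples together. The objects $\mathcal M,a,T_i,\psi,j$, and the constants derived from them, always refer to $\theta=0$.

**Step 1: the linearized tests.** At parameter $\theta$, let $R_i=I-\alpha_i(\beta I+H_i)$, where $H_i$ and $\alpha_i$ now denote the perturbed values. This matrix is positive definite. Its largest eigenvalue $r_i\in(0,1)$ is simple, with eigenvector $v_i$. In both families, $r_i$ is a strictly decreasing affine function of $\theta_i$ alone.

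After $l$ local steps, the linearized error of client $i$ is $R_i^lD_i$. Ignore for now the previous step in (M). The linearized test is then $T_{i,l}\le\sigma$, where
$$T_{i,l}(\omega)=\frac{|(\beta I+H_i)R_i^lD_i(\omega)|}{|W_i(\omega)\pm R_i^lD_i(\omega)|}.$$
All terms are evaluated at $\theta$, and the sign is $+$ for (M) and $-$ for (S). Since $r_i^{-l}R_i^l\to v_iv_i^\top$,

$$r_i^{-l}T_{i,l}\to T_i\quad\text{in }C^2\text{ near }a,\quad\text{as }l\to\infty,\ \theta\to0. \tag{10}$$

**Step 2: the choice of $\theta$.** Let $k_i=\lceil\log\sigma/\log r_i(0)\rceil$. Let $\mathcal A$ be the linearized round with step counts $(k_1+1,k_2,\dots,k_p)$, and let $\mathcal A'$ be the one with $(k_1,k_2,\dots,k_p)$. Both tend to $\mathcal M$ as $\sigma,\theta\to0$. So $\mathcal A$ has a simple eigenvalue $\hat\mu\to\mu$, with an eigenvector $\hat a\to a$ that depends continuously on $\theta$.

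For $i\ge2$, choose $\theta_i$ so that
$$T_i(a)\,r_i^{k_i-1/2}=\sigma.$$
For small $\sigma$ this is possible, and $\theta_i\to0$, because the required value of $r_i$ tends to $r_i(0)$.

Put
$$\kappa=\sigma\,\frac{G\,(1-r_1(0))\,\langle v_1,D_1(a)\rangle}{T_1(a)},$$
with $D_1$ evaluated at $\theta=0$. By (8), $\kappa$ is a fixed positive multiple of $\sigma$.

Let $\theta_1$ range over the interval on which $T_1(a)r_1^{k_1}\in[\sigma/2,2\sigma]$. This interval shrinks to $0$. By (10) and the intermediate value theorem, it contains a point at which

$$T_{1,k_1}(\hat a)=\sigma e^{0.15\kappa}. \tag{11}$$

Fix this $\theta_1$. Then $T_1(a)r_1^{k_1}/\sigma\to1$. The maps $\mathcal A'$ and $\mathcal A$ differ only by the error $R_1^{k_1}(I-R_1)D_1$ of client 1. By the definition of $\kappa$,

$$\kappa^{-1}(\mathcal A'-\mathcal A)\omega\to j/G\qquad\text{as }\sigma\to0,\ \omega\to a. \tag{12}$$

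**Step 3: the step counts.** We now turn to the actual nonlinear iteration. Write
$$\omega_t=\tau_t(\hat a+\kappa\xi_t),\qquad0<\tau_t<\bar\tau,$$
with $\xi_t$ in the $\mathcal A$-invariant complement of $\hat a$. Below, $o(1)$ denotes a term that can be made as small as we wish, uniformly for $\xi_t$ in a given bounded set, by taking first $\sigma$ and then $\bar\tau=\bar\tau(\sigma)$ small.

For fixed $\sigma$, only finitely many local iterates are involved. Each of them, and each residual, is a $C^1$ function of $\omega$. Hence all linearization errors are $\tau_t\kappa\,o(1)$.

Every test with $l<k_i$ fails. For $l$ above a fixed $l_0$, this follows from (10) and Step 2. For $l\le l_0$, the numerator of $T_{i,l}$ is bounded away from zero near $a$ by (8), while the denominator is bounded. The minimum in (M) only makes these tests harder to pass.

On the other hand,
$$T_{i,k_i}/\sigma\to r_i(0)^{1/2}<1\quad(i\ge2),\qquad T_{1,k_1+1}/\sigma\to r_1(0)<1.$$

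For (M), the trial steps with $l\in\{k_i,k_i+1\}$ have length $\tau_t(|W_i(a)|+o(1))$. If the previous round was of the same kind, the previous step has length $\tau_{t-1}(|W_i(a)|+o(1))$. Step 4 shows that $\tau_t/\tau_{t-1}=\mu+o(1)$, so the current step is the shorter one. This also holds at $t=0$ for small $\bar\tau$, since $x_i^{-1}\ne x^*$. The exact local step is nonzero, so the rule in FIAME that skips an already solved subproblem never applies.

Thus client $i\ge2$ takes $k_i$ steps, and client 1 takes $k_1$ or $k_1+1$. Let $U_t=1$ if client 1 takes $k_1$ steps, and $U_t=0$ otherwise.

**Step 4: reduction to a scalar system.** By (12),
$$\omega_{t+1}=\tau_t\big(\hat\mu\hat a+\kappa[\mathcal A\xi_t+U_tj/G+o(1)]\big).$$
In particular, $\tau_{t+1}/\tau_t=\mu+o(1)$.

Put $w_t=-\psi(\pi_u\xi_t)$ and $\zeta_t=\pi_s\xi_t$. The spectral projections of $\mathcal A$ converge to those of $\mathcal M$, and $\psi$ is nonzero on the range of $\pi_u$ because $G>0$. So $\|\xi_t\|\le C(|w_t|+\|\zeta_t\|)$, with $C$ independent of $\sigma$, and

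$$w_{t+1}=w_t+(\Lambda-1)(w_t-U_t+o(1)), \tag{13}$$

$$\zeta_{t+1}=\mu^{-1}\mathcal M\zeta_t+\frac{U_t}{\mu G}\pi_sj+o(1). \tag{14}$$

The powers of $\mu^{-1}\mathcal M$ are summable on the range of $\pi_s$. Start with $\zeta_0$ sufficiently small. As long as $|w_t|\le1$, induction in (14) keeps $\zeta_t$ in a bounded set independent of $\sigma$ and $t$. It also gives
$$\psi(\zeta_t)=\sum_{s=1}^t\frac{F_s}{G}U_{t-s}+o(1),$$
uniformly in $t$.

By (10) and (11), the logarithm of the actual test ratio of client 1 at step $k_1$, divided by $\sigma$, is
$$\kappa\big(0.15-w_t+\psi(\zeta_t)+o(1)\big).$$
Make the error in (13), and the combined error in the last two displays, at most $0.01$. Lemma B.1 then gives two rules:

(a) If $U_t=1$, then $w_t\ge0.09$.

(b) If $w_t>0.21$ and $U_{t-1}=U_{t-2}=0$, then $U_t=1$.

**Step 5: invariance.** Let $w_0\in(0.14,0.16)$. We show by induction that $w_t\in[0.05,0.3]$ for all $t$.

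If $U_t=0$, then (13) gives $w_{t+1}>w_t$. If $U_t=1$, then (a) and $\Lambda-1\le0.01$ give $w_{t+1}\ge0.08$. This proves the lower bound.

Suppose that $w_{t+1}>0.3$ for the first time. Each earlier increment is at most $0.0031$. So $t\ge2$ and $w_{t-2},w_{t-1},w_t>0.29$. By (b), one of $U_{t-2},U_{t-1},U_t$ equals 1. Summing (13) over these three rounds,
$$w_{t+1}\le w_{t-2}+(\Lambda-1)(3\cdot0.31-1)<0.3,$$
which is a contradiction.

Thus Steps 3 and 4 apply in every round, and $\tau_t$ decreases geometrically. Hence $\omega_t\to0$ linearly. The conditions on $(\tau_0,w_0,\zeta_0)$ describe a nonempty open set of initial states.

Finally, fix $\sigma$ and the reference maps $\mathcal A,\mathcal A'$. A sufficiently small change of the Hessians, learning rates and tolerance changes each of the finitely many relevant linearizations, and each test, by an arbitrarily small multiple of $\tau_t\kappa$. Such errors are already allowed in Steps 3–5. The tuple is therefore an interior point of the set of trapping tuples. ∎

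### B.3. Proof of Corollary 5.1

Fix $\delta>0$. By Theorem 4.3, every $\sigma$ in some interval $(0,\sigma_0)$ has an open neighborhood of tolerances that are trapping for a single $\theta$ with $|\theta|<\delta$. Countably many of these neighborhoods cover $(0,\sigma_0)$. Let $\theta^{(1)},\theta^{(2)},\dots$ be their parameters.

Take a smooth $\chi$ supported in the unit disc and equal to $|x|^2/2$ near $0$. Set
$$\tilde f_i(x)=f_i(x)+\sum_j\theta_i^{(j)}\chi\big(x-(2\pi j,0)\big).$$
The client Hessians at the saddle $(2\pi j,0)$ are $H_i+\theta_i^{(j)}I$. This gives the convergence claim.

On the unit disc, $|\nabla f(x)|\ge(\sin1)|x|$ and $|\nabla\chi(x)|\le C|x|$. So for small $\delta$, the stationary points and their types are unchanged. The minimizers lie outside the discs and remain global. ∎

## C. Proofs of Results in Section 4.2

Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

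### C.1. Growth under slowly varying matrices

The following lemma allows the matrices to vary by a fixed fraction of the growth rate, however long the time interval is. This is what gives $\log^2$ in place of $\log^4$.

**Lemma C.1.** *There is an absolute constant $c_0>0$ with the following property. Let $A_0,\dots,A_K$ be symmetric, with*
$$\|A_0\|^2=1+\chi,\qquad0<\chi\le1,\qquad\sum_k\|A_{k+1}^2-A_k^2\|\le c_0\chi.$$
*Suppose that $A_0^2d_0=(1+\chi)d_0\neq0$ and*
$$\|d_{k+1}-A_kd_k\|\le\delta_k\max_{l\le k}\|d_l\|,\qquad\sum_k\delta_k\le c_0.$$
*Then $\|d_K\|^2\ge\frac14(1+\chi/2)^K\|d_0\|^2$.*

*Proof.* Let $G_k=\chi((1+2\chi)I-A_k^2)^{-1}$. For $c_0\le\frac14$ we have $0\prec G_k\preceq\frac43I$. The resolvent identity gives $\sum_k\|G_{k+1}-G_k\|\le2c_0$.

Put $V_k=\langle d_k,G_kd_k\rangle$ and $\phi_k=V_k/\|d_k\|^2$, so that $\phi_0=1$. We prove by induction on $k$ that

$$\phi_k\ge\tfrac23,\qquad V_k\ge\tfrac12(1+\chi/2)^{k-l}V_l\quad(l\le k). \tag{15}$$

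Suppose (15) holds up to $k$, and let $d=A_kd_k$. Since $G_kA_k^2=(1+2\chi)G_k-\chi I$,
$$\langle d,G_kd\rangle=(1+2\chi-\chi/\phi_k)V_k\ge(1+\chi/2)V_k.$$
The matrix $G_k$ is an increasing function of $A_k^2$. Chebyshev's sum inequality, applied in an eigenbasis, gives $\langle d,G_kd\rangle/\|d\|^2\ge\phi_k$.

Also $\max_{l\le k}\|d_l\|^2\le3V_k\le4\|d\|^2$, so $\|d_{k+1}-d\|\le2\delta_k\|d\|$. With $e_k=\delta_k+\|G_{k+1}-G_k\|$, it follows that
$$\phi_{k+1}\ge\phi_k-Ce_k,\qquad V_{k+1}\ge(1-Ce_k)(1+\chi/2)V_k.$$
Since $\sum e_k\le3c_0$, a small $c_0$ closes the induction. The conclusion follows from $\|d_K\|^2\ge\frac34V_K$. ∎

### C.2. Escape from negative curvature

Fix a ball $\mathcal B\subset\mathbb R^n$ of radius $2R$ on which $\operatorname{Prox}_{\eta g}$ has a $\rho_g$-Lipschitz Jacobian. For $g=0$, take $R=\infty$ and $\rho_g=0$. Put $\Gamma=\eta\rho+\rho_g$.

When the average of $2\mathcal P(S)-S$ lies in $\mathcal B$, define
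$$Q(S)=2\nabla\mathcal P(S)-I,\qquad J(S)=\nabla\mathcal R(2\mathcal P(S)-S),$$
$$A(S)=\tfrac12\big(I+Q^{1/2}JQ^{1/2}\big),\qquad\gamma(S)=\lambda_{\max}(A(S))-1.$$
These matrices are symmetric. The spectrum of $Q$ lies in $[\frac9{11},\frac{11}9]$ and $\|J\|\le1$, so the spectrum of $A$ lies in $[-\frac19,\frac{10}9]$. The map $Q$ is $C\eta\rho$-Lipschitz for $\|\cdot\|_\infty$, and $\nabla\mathcal R$ is $2\rho_g$-Lipschitz on vectors with average in $\mathcal B$.

Let $c$ be a small absolute constant. Call round $t$ *eligible* if:

- the average of $2\mathcal P(S^t)-S^t$ is within $R$ of the center of $\mathcal B$;
- $\gamma_t:=\gamma(S^t)>0$;
- $0<a_t\le c\min\{R,\gamma_t/\rho_g\}$.

**Lemma C.2.** *Let $K_t=\lceil C_1\gamma_t^{-1}\log N_t\rceil$, where $C_1$ is a large absolute constant. Given the history up to an eligible round $t$, with probability at least $1-N_t^{-2}$,*

$$\sum_{k=t+1}^{t+K_t}m_k>\min\{cR,\ c\gamma_t/\Gamma,\ N_t^3a_t\}. \tag{16}$$

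*Proof.* Write $N,K,\gamma,Q,J$ for the values at round $t$. Choose $b\ne0$ with $JQb=(1+2\gamma)b$, so that $Q^{1/2}b$ is a top eigenvector of $A(S^t)$.

Let $\Xi^{t+1}=(\xi_i^{t+1})_i$, and fix all later noise vectors. Following Jin et al. (2017), we compare two runs. Suppose their values of $\Xi^{t+1}$ differ by a multiple of $Qb$ of norm at least $N^{-3}$, and that both violate (16). We derive a contradiction. Tildes mark the second run.

Put $D_k=S^k-\tilde S^k$ and $V^k=2X^{k+1}-S^k$. By (5), $V^t$ is within $a_t/5$ of $2\mathcal P(S^t)-S^t$, and $\|V^{k+1}-V^k\|\le2(a_k+a_{k+1})$. So for small $c$, the averages of $V^k$ and $\tilde V^k$ stay in $\mathcal B$ for $t\le k\le t+K$.

Let $Q_k$ be the mean of $Q(\cdot)$ over the segment $[\tilde S^k,S^k]$. Let $J_k$ be the mean of $\nabla\mathcal R$ over $[\tilde V^k,V^k]$. By (3),

$$D_{k+1}=\tfrac12(I+J_kQ_k)D_k+J_k(E^{k+1}-\tilde E^{k+1}),\qquad D_t=0. \tag{17}$$

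Because (16) fails for both runs, the sequences $Q_t,\dots,Q_{t+K}$ and $J,J_t,\dots,J_{t+K}$ have total variation at most $Cc\gamma$. The same holds for $Q_k^{1/2}$, since the square root is Lipschitz on matrices with spectrum in $[\frac9{11},\frac{11}9]$.

We have $E^{t+1}-\tilde E^{t+1}=uQb$ for a scalar $u$, with $\|uQb\|\ge N^{-5}a_t$. Define
$$A_t=A(S^t),\qquad d_t=u\,\frac{1+2\gamma}{1+\gamma}\,Q^{1/2}b,$$
and, for $k>t$,
$$A_k=\tfrac12(I+Q_k^{1/2}J_kQ_k^{1/2}),\qquad d_k=Q_k^{1/2}D_k.$$
Then $\|d_t\|\ge N^{-5}a_t/C$. Since $d_{t+1}=uQ_{t+1}^{1/2}J_tQb$ and $A_td_t=uQ^{1/2}JQb$, we have $\|d_{t+1}-A_td_t\|\le Cc\|d_t\|$.

For $k>t$, (17) gives
$$\|d_{k+1}-A_kd_k\|\le C\|Q_{k+1}-Q_k\|\,\|d_k\|+C\|E^{k+1}-\tilde E^{k+1}\|.$$
The runs share $\Xi^{k+1}$, and $|a_k-\tilde a_k|\le\|D_k-D_{k-1}\|$. Hence
$$\|E^{k+1}-\tilde E^{k+1}\|\le N_k^{-2}(\|D_k\|+\|D_{k-1}\|)+N^{-9}(a_k+\tilde a_k).$$
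The last terms sum to at most $2N^{-6}a_t\le C\|d_t\|/N$, and $\sum_kN_k^{-2}\le2/N_0$.

So for small $c$ and large $C_0$, Lemma C.1 applies with $1+\chi=(1+\gamma)^2$. It gives
$$\|D_{t+K}\|\ge C^{-1}(1+\gamma)^{K/2}N^{-5}a_t.$$
But the failure of (16) gives $\|D_{t+K}\|\le2N^3a_t$. For large $C_1$ this is a contradiction.

Consequently, the values of $\Xi^{t+1}$ that violate (16) meet each line parallel to $Qb$ in a set of Euclidean length at most $\sqrt p\,N^{-3}$. The noise is uniform on a cube of dimension $np$ and side $s=2/\sqrt n$. Any orthogonal projection of this cube onto a hyperplane has volume at most $\sqrt{np}\,s^{np-1}$. The probability of violation is therefore at most $npN^{-3}/2\le N^{-2}$. Integrating over the later noise completes the proof. ∎

### C.3. Proof of Theorem 4.5

**Convergence.** In this part, $C$ may depend on the problem and the sample path. By Proposition 3.2, $a_t\to0$, and both $\Psi_t$ and $\Phi(y^t)$ tend to a limit $\Psi_*$.

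The subgradients of $g$ used in Proposition 3.2(2) are bounded. Convexity and lower semicontinuity then show that $g(y^t)$ tends to $g(y^*)$ along any subsequence converging to a point $y^*$. So all cluster points are stationary and have value $\Psi_*$.

The KL inequality holds uniformly near a compact set on which $\Phi$ is constant (Bolte et al., 2014, Lemma 6). Put $\delta_t=\Psi_t-\Psi_*$ and $b_t=a_t+a_{t+1}$. Using $2\vartheta\ge1$ and Proposition 3.2, for large $t$ we get
$$\delta_t^\vartheta\le(\Phi(y^t)-\Psi_*)_+^\vartheta+Cb_{t-1}^{2\vartheta}\le Cb_{t-1},\qquad b_t^2\le C(\delta_t-\delta_{t+1}).$$
Concavity of $s\mapsto s^{1-\vartheta}$ yields
$$2b_t\le b_{t-1}+C(\delta_t^{1-\vartheta}-\delta_{t+1}^{1-\vartheta}).$$
So $B_t=\sum_{k\ge t}b_k$ is finite, and $B_t\le C(B_{t-1}-B_t)^{(1-\vartheta)/\vartheta}$ for large $t$.

This recursion gives geometric decay for $\vartheta=\frac12$, and $B_t=O(t^{-(1-\vartheta)/(2\vartheta-1)})$ otherwise (Attouch & Bolte, 2009, proof of Theorem 2). Proposition 3.2(3) transfers these rates to $y^t$. It also shows that $S^t\to S^*=S(y^*)$, where $S(y)=(y+\eta\nabla f_i(y))_i$.

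**Instability of saddles.** Suppose $y^*$ is a regular strict saddle. Consider the Douglas-Rachford envelope $\varphi(S)=\min_y\mathcal L(S,y)$. Differentiating the second line of (6) gives
$$\nabla\varphi(S)=\tfrac\beta2Q(S)\big(S-\mathcal R(2\mathcal P(S)-S)\big).$$
The last factor vanishes at $S^*$. Hence
$$\nabla^2\varphi(S^*)=\beta Q^{1/2}(I-A(S^*))Q^{1/2}.$$
Moreover $\varphi(S(y))\le\mathcal L(S(y),y)=\Phi(y)$, with equality at $y^*$, and $S(\cdot)$ is Lipschitz. By Definition 2.1, this Hessian cannot be positive semidefinite. Therefore $\gamma(S^*)>0$.

**Avoidance.** Apply Lemma C.2 to every admissible ball with rational center and radius, and every admissible positive integer $\rho_g$. By the Borel-Cantelli lemma, almost surely, for each such choice, (16) holds at all sufficiently late eligible rounds.

On a path converging to a regular strict saddle, all late rounds are eligible for one such choice, and $\gamma_t\to\gamma(S^*)>0$. Since $\sum m_k<\infty$, the minimum in (16) must eventually be $N_t^3a_t$. As $K_t=O(\log N_t)$ and $m_k\le\sqrt p\,a_k$, every late round $t$ is followed by a round $k$ with $a_k\ge2a_t>0$. This contradicts $a_t\to0$. ∎

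### C.4. Proof of Theorem 4.6

**The good event.** We have $a_{t+1}\ge|x_1^{t+1}-x_2^{t+1}|/\sqrt{2p}$. Conditioning on everything except one coordinate of $\xi_1^{t+1}$ gives
$$\mathbb P(a_{t+1}\le N_t^{-5}a_t)\le\sqrt{2np}\,N_t^{-3}\le N_t^{-2}.$$
So with probability at least $1-3/N_0$, we have $a_{t+1}>N_t^{-5}a_t$ for all $t$, and (16) holds whenever $\gamma_t>0$. This event does not depend on $\varepsilon$ or $T$. The rest of the proof is deterministic.

**Local work.** By Proposition 3.2(3), each local solver starts within $2N_t^5a_t$ of its minimizer. Each step contracts this distance by the factor $\eta L\le1/10$. Thus $C\log N_t$ steps suffice.

**Large gradients.** By Proposition 3.2(2) and (4), at most $160\beta\Delta/\varepsilon^2$ rounds have $|\nabla f(y^t)|>\varepsilon$.

**Negative curvature implies instability.** Let $H_i=\nabla^2f_i(\mathcal P(S)_i)$. Suppose $u$ is a unit vector with $\frac1p\sum_i\langle u,H_iu\rangle=-h<0$. Take $U=((I-\eta H_i)u)_i$ and $e=\frac{\eta^2}p\sum_i|H_iu|^2$. Since $J=2\Pi-I$ and $|\bar U|\ge1+\eta h$,
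$$\langle U,Q^{-1}U\rangle=1-e,\qquad\langle U,JU\rangle\ge1+2\eta h-e.$$
The Rayleigh quotient gives

$$\gamma(S)\ge\eta h. \tag{18}$$

**Blocks of equal path length.** Let $\varepsilon_H=\sqrt{\rho\varepsilon}$. We may assume $\varepsilon_H\le L$, since otherwise the curvature condition always holds. Set
$$r=\frac{c\,\varepsilon_H}{4\rho},\qquad K=\Big\lceil\frac{2C_1\beta}{\varepsilon_H}\log N_T\Big\rceil.$$

At most $240\eta\Delta/r^2\le C\beta\Delta/\varepsilon^2$ rounds have $\max\{m_t,m_{t-1}\}>r$. Call any other round $t\le T$ *bad* if $\lambda_{\min}(\nabla^2f(y^t))<-\varepsilon_H$. It remains to count the bad rounds.

Let $\Sigma_t=\sum_{k\le t}m_k$, and split the rounds into blocks
$$I_j=\{t\ge0:\ jr\le\Sigma_t<(j+1)r\}.$$
Suppose $I_j$ contains a bad round $t$. For every $k$ with $|\Sigma_k-\Sigma_t|\le2r$, Proposition 3.2(3) gives
$$\|\mathcal P(S^k)-Y^t\|_\infty\le4r\le\varepsilon_H/(2\rho).$$
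By (18), such rounds have $\gamma_k\ge\eta\varepsilon_H/2$. Hence $c\gamma_k/\Gamma\ge2r$, and $K_k\le K$ when $k\le T$.

Take any set of such rounds $k\le T$ whose steps $m_k$ sum to at least $s$, where $0<s\le r$. Since $\sum_kN_k^{-2}<1$, one of them has $m_k\ge sN_k^{-2}$, and so $N_k^3a_k\ge2s$. For this round, (16) gives

$$\Sigma_{k+K}>\Sigma_k+2s. \tag{19}$$

*Blocks with $j\ge1$.* Apply (19) with $s=r$ to $I_{j-1}$ together with the first round of $I_j$. The steps of these rounds sum to at least $r$. We get $\Sigma_{k+K}>(j+1)r$, so $I_j$ has at most $K$ rounds.

The steps in $I_j$ and in the round following it sum to at least $r$. Their squares therefore sum to at least $r^2/(K+1)$. Each step is counted for at most two blocks. By Proposition 3.2(4), the blocks with $j\ge1$ contain at most
$$K\cdot\frac{2(K+1)\cdot120\eta\Delta}{r^2}\le C\frac{\beta\Delta}{\varepsilon^2}\log^2N_T$$
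bad rounds.

*The block $I_0$.* Suppose it contains a bad round. For $k\in I_0$ with $k\le T$, apply (19) to the rounds $0,\dots,k$ with $s=\Sigma_k$. This gives $\Sigma_{k+K}>2\Sigma_k$.

Since $\Sigma_0=\eta|\nabla f(x^0)|$, the block has at most $CK\log(2+r/\Sigma_0)$ rounds up to $T$. Finally, $r/\Sigma_0\le\beta^2/(\rho|\nabla f(x^0)|)$. Adding the counts proves the theorem. ∎
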